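\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem*{question}{Main Question}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Exact Capacity of Decoupled Training: Local Objectives Match the Best of $e^{P/2}$ Random Guesses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training with local objectives removes the update locking of backpropagation (BP), but each model chunk must then choose its weights without knowing what later chunks can do. Existing analyses bound the convergence of the local objectives and leave open how good the final model can be. We determine this for additive chunks with Gaussian trainable directions. For every Lipschitz global objective, convex or not, the best decoupled algorithm with $P$ parameters in many small chunks reaches the same loss as the best of $e^{(1+o(1))P/2}$ random Gaussian updates. The converse covers all local objectives, optimizers, and forward messages. For convex targets, the limit is attained by one gradient step per parameter on an explicit local objective. For uncorrelated tokens, this objective is a probit cross-entropy whose temperature decreases with depth. It follows that decoupling costs at most a logarithmic factor in parameters, and this is tight. For fitting the labels of uncorrelated tokens, the factor is exactly $4\ln 2$ with two classes and tends to one as the vocabulary grows.
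\end{abstract}

\section{Introduction}
A large language model (LLM) that does not fit on one device can be divided into chunks and trained as a pipeline. Under backpropagation (BP), a chunk cannot be updated until all later chunks have returned their gradients. This dependence is called \emph{update locking} \cite{jaderberg}. Local objectives remove it by giving each chunk a loss of its own \cite{nokland,dgl,solo}. In ZeroLock, Dai et al.\ \cite{zerolock} apply this idea to LLM fine-tuning. Every chunk is read out through the same frozen head and minimizes a task term plus a consistency term.

Dai et al.\ ask whether such decoupling harms training in theory. They give two guarantees, and both leave the quality of the final model open:
\begin{itemize}
\item \textbf{Stationarity:} Their $\tilde{\mathcal O}(1/\sqrt T)$ rate concerns the gradient of a sum of local losses. It does not compare the final loss with that of BP.
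\item \textbf{Chunk-Wise Progress:} Their bound on the global loss contains one error term per chunk, caused by the chunk's finite number of parameters. The size of these terms is not determined.
\end{itemize}
Gaps between local training and BP are observed in language modeling \cite{moon}. An observed gap may come from a poor local objective or from decoupling itself, and telling these apart requires a limit that holds for all objectives.

\begin{question}
With $P$ trainable parameters, what is the lowest global loss that any decoupled algorithm can reach?
\end{question}

We study this question in a model where every parameter moves a shared state along its own Gaussian direction. For joint training, this is the classical setting of capacity theory \cite{cover,gordon,almt}, and it has been used to explain how many parameters deep networks need \cite{larsen}. For decoupled training, the question has three parts:
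\begin{itemize}
\item[Q1] Which local objective makes the best use of a parameter?
\item[Q2] What limit applies to every decoupled algorithm?
\item[Q3] How many more parameters does it need than BP?
\end{itemize}

Existing theory of local learning treats particular rules or gives qualitative obstructions. Baldi and Sadowski \cite{baldi} argue that deep weights need information from the targets. Belilovsky et al.\ \cite{dgl} prove stationarity under a drift assumption. Wu et al.\ \cite{wu} analyze an error floor and representation collapse in Forward-Forward training. None of them gives matching bounds on the achievable loss.

The mathematically closest works are on online algorithms. Fiedler et al.\ \cite{fjln} find the limit of online Gaussian vector balancing, and Jo and Lee \cite{jolee} find the online threshold of the binary perceptron. The view of an online choice as a bounded drift added to a Brownian motion appears in both, and \cite{fjln} also uses the F\"ollmer drift \cite{follmer,lehec}. Stochastic control describes message-passing algorithms for related problems as well \cite{mz}. The results of \cite{fjln,jolee} concern $\pm1$ coefficients, coordinate-wise targets, and a proportional limit, and their answers are values of control problems. We treat real coefficients and \emph{arbitrary} targets, and obtain a closed form with non-asymptotic errors.

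This paper makes the following contributions:
\begin{itemize}
\item Optimal Local Objective: Suppose a random Gaussian update lands in a target set with probability $e^{-D}$. For Q1, we give a local rule that reaches the set with $(2+o(1))D$ parameters under every chunk division (Theorems \ref{thm:convex} and \ref{thm:general}). For convex sets, a chunk forwards only its hidden state and one scalar.
\item Matching Converse: For Q2, we prove that every decoupled algorithm with small chunks needs $(2-o(1))D$ parameters (Theorem \ref{thm:converse}). This determines the optimal loss for every Lipschitz objective (Corollary \ref{cor:loss}).
\item Price of Decoupling: For Q3, we show that the overhead is at most logarithmic, and that regression attains it (Corollary \ref{cor:log}). For next-token labels we compute the exact factor, which is $4\ln2$ for two classes and tends to one for large vocabularies (Theorem \ref{thm:price}).
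\end{itemize}
Section \ref{sec:alg} gives the algorithm and its analysis. Section \ref{sec:converse} proves the converse, Section \ref{sec:bp} compares with BP, and Section \ref{sec:conclusion} concludes.

\section{Algorithm and Analysis}\label{sec:alg}

\subsection{Model and Notation}\label{subsec:model}

\textbf{Chunks:} There are $K$ chunks. Chunk $k$ has trainable parameters $\theta_k\in\R^{m_k}$ and a frozen matrix $G_k\in\R^{n\times m_k}$. The entries of $G=[G_1,\dots,G_K]$ are independent standard Gaussians. The hidden state evolves as
\begin{equation}\label{eq:model}
h_0=0,\qquad h_k=h_{k-1}+G_k\theta_k .
\end{equation}
Let $\theta=(\theta_1,\dots,\theta_K)$, $P=\sum_km_k$, and $m=\max_km_k$. The global objective is $L(h_K)$ for a function $L:\R^n\to\R$.

The model has two readings. In the first, $h_k$ is what the first $k$ adapters add to the residual stream, over all training tokens and in whitened coordinates, and $L$ includes the frozen head. This is an idealization, since it takes the directions to be Gaussian, alike at all depths, and unchanged by later layers. In the second, $h_K$ is the update of all weights of an arbitrary network, and chunks are blocks of parameters. Then \eqref{eq:model} is exactly the random-subspace fine-tuning of \cite{li,aghajanyan} with a Gaussian projection.

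\begin{definition}[Decoupled Algorithm]\label{def:dec}
An algorithm is \emph{decoupled} if its final $\theta_k$ is a measurable function of $G_1,\dots,G_k$ and of a random seed independent of $G$. It is \emph{joint} if $\theta$ may depend on all of $G$. Both kinds may depend on $L$ in any way.
\end{definition}

Any procedure in which nothing travels upstream is decoupled, whatever its local objectives, optimizer, number of iterations, or forward messages. This includes ZeroLock. BP is a joint algorithm.

\textbf{Description Length:} Let $g$ denote a standard Gaussian vector. Fix a norm bound $B\ge1$, a resolution $\rho\in(0,1]$, and a probability $\delta\in(0,1)$. For a Borel set $\C\subseteq\R^n$, such as a sublevel set of $L$, define
\begin{equation}
D_\sigma(\C)=-\ln\Pr[\sigma g\in\C],\quad D(\C)=\inf_{0<\sigma\le B}D_\sigma(\C).
\end{equation}
Let $\C^\rho=\{h:\dist(h,\C)\le\rho\}$ and
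\begin{equation}
\Lambda=\ln\frac{3nPB}{\rho\delta}.
\end{equation}
The quantities $n$, $B$, and $\rho$ enter our error terms only through $\Lambda$. The letter $c$ denotes an absolute constant that may change between occurrences.

For a random vector $w$, let $\Ent(w)$ be the KL divergence of its law from the standard Gaussian law. We use the following known facts.

\begin{lemma}[Gaussian Entropy]\label{lem:ent}
Suppose $\Ent(w)<\infty$.
\begin{itemize}
\item[(a)] Some coupling has $\E\|w-g\|^2\le2\Ent(w)$.
\item[(b)] $\sqrt{2\Ent(w+a)}\le\sqrt{2\Ent(w)}+\|a\|$ for fixed $a$.
\item[(c)] $\E f(w)\le\ln\E e^{f(g)}+\Ent(w)$ for bounded Borel $f$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Talagrand's inequality \cite{talagrand}, and (c) is the Donsker--Varadhan inequality. Part (a) gives $\|\E w\|^2\le2\Ent(w)$. Then (b) follows from $\Ent(w+a)=\Ent(w)+\langle a,\E w\rangle+\|a\|^2/2$.
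\end{proof}

\subsection{The Algorithm}\label{subsec:alg}
We describe the algorithm for the finest division, in which $K=P$ and $G_k$ is a single column $g_k$. A larger chunk runs the steps of its own parameters in order, so the guarantees hold for every division.

\textbf{Local Objective:} Choose $\sigma\le B$ with $D_\sigma(\C)\le D(\C)+1$. All chunks use the function
\begin{equation}\label{eq:U}
U(h,s)=-\ln\Pr[h+\sqrt s\,g\in\C],
\end{equation}
where $s>0$ is a temperature. It scores a state by the chance that untrained downstream chunks, with total squared weight $s$, would complete the task. The function $e^{-U}$ solves the heat equation, so $U$ is smooth and
\begin{equation}\label{eq:heat}
\partial_sU=\tfrac12\left(\operatorname{tr}\nabla^2U-\|\nabla U\|^2\right).
\end{equation}

\textbf{Local Update:} Chunk $k$ receives $h_{k-1}$, a temperature $s_{k-1}$, and a reference state $x_{k-1}$, with $s_0=\sigma^2$ and $x_0=0$. It forms the descent direction
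\begin{equation}\label{eq:dir}
d_k=-\nabla U(x_{k-1},s_{k-1})+\frac{x_{k-1}-h_{k-1}}{s_{k-1}} .
\end{equation}
The first term serves the task. The second keeps the hidden state consistent with the reference. Let $u_k=d_k/\|d_k\|$, or any fixed unit vector if $d_k=0$. With $A=4\Lambda\sqrt P$, put
\begin{equation}
\lambda_k=\max\{\|d_k\|,\sqrt{A/s_{k-1}}\},\qquad \xi_k=\langle g_k,u_k\rangle .
\end{equation}
The chunk is \emph{active} if $s_{k-1}>\sigma^2e^{-2\Lambda}$ and $\xi_k^2\le4\Lambda$. It sets
\begin{equation}\label{eq:update}
\theta_k=\frac{\xi_k}{\lambda_k}\mathbf 1\{\text{active}\},\qquad s_k=s_{k-1}-\theta_k^2 .
\end{equation}

\textbf{Brownian Path:} Let $t_k=\theta_k^2$, $\tau_k=\sigma^2-s_k$, and $\Pi_k=I-u_ku_k^\top$. Write $\E_k$ for expectation given $\xi_k$ and everything before step $k$. Under this conditioning, $\theta_k\Pi_kg_k$ has law $\mathcal N(0,t_k\Pi_k)$. Using extra randomness, the chunk can therefore draw a standard Brownian path $W$ on $[\tau_{k-1},\tau_k]$ whose increment, projected by $\Pi_k$, equals $\theta_k\Pi_kg_k$. Since $\theta_k\xi_k=t_k\lambda_k$,
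\begin{equation}\label{eq:step}
h_k-h_{k-1}=t_k\lambda_ku_k+\Pi_k(W_{\tau_k}-W_{\tau_{k-1}}).
\end{equation}
These pieces, continued independently after $\tau_P$, form a Brownian motion on $[0,\sigma^2]$.

\textbf{Reference State:} There are two modes. In \emph{state-only mode}, $x_k=h_k$. Then \eqref{eq:update} is one gradient step on $U$, and $W$ appears only in the analysis. In \emph{tracking mode}, $x_k=X_{\tau_k}$, where
\begin{equation}\label{eq:sde}
dX_t=-\nabla U(X_t,\sigma^2-t)\,dt+dW_t,\qquad X_0=0 .
\end{equation}
Both modes are decoupled.

For the rest of this section, we rescale so that $\sigma=1$. It then suffices to end within distance $\rho/B$ of $\C$. Write $D=U(0,1)$, $\kappa=P^{-1/2}$, and $S=\sum_k\lambda_k^2t_k$. We assume that $2D\le P$ and that $P/\Lambda^4$ exceeds a large constant. The hypotheses of Theorems \ref{thm:convex} and \ref{thm:general} imply both conditions.

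\begin{lemma}[Success Criterion]\label{lem:clock}
In both modes, $\|\theta\|\le1$ and
\begin{equation}\label{eq:clock}
t_k\le\kappa s_{k-1}\le2\kappa s_k,\qquad\int_0^{\tau_P}\frac{dt}{1-t}\le3\Lambda .
\end{equation}
Moreover, $\Pr[\dist(h_P,\C)\le\rho/B]\ge1-\delta$ provided that
\begin{itemize}
\item[(i)] $\Pr[S\ge P-3\sqrt{P/\delta}]\le\delta/3$, and
\item[(ii)] $\E[\dist(h_P,\C)^2/s_P]\le(nP)^2$.
\end{itemize}
\end{lemma}
\begin{proof}
An active step has $t_k\le4\Lambda s_{k-1}/A=\kappa s_{k-1}\le s_{k-1}/2$. Hence $s_P\ge e^{-2\Lambda}/2$, which gives \eqref{eq:clock} and $\|\theta\|^2=1-s_P\le1$.

The $\xi_k$ are independent standard Gaussians. Some $\xi_k^2$ exceeds $4\Lambda$ with probability at most $Pe^{-2\Lambda}\le\delta/9$. By Chebyshev's inequality, $\sum_k\xi_k^2<P-3\sqrt{P/\delta}$ with probability at most $2\delta/9$. Outside these events, $s_P>e^{-2\Lambda}$ implies that all steps are active, so $S=\sum_k\xi_k^2\ge P-3\sqrt{P/\delta}$. By (i), $s_P\le e^{-2\Lambda}$ with probability at least $1-2\delta/3$. By (ii) and Markov's inequality, this occurs together with $\dist(h_P,\C)>\rho/B$ with probability at most $e^{-2\Lambda}(nPB/\rho)^2=\delta^2/9$.
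\end{proof}

\subsection{Theoretical Analysis: Chunk-Wise Performance}\label{subsec:convex}
We first follow the local objective across chunks when the target is convex.

\begin{lemma}[Regularity]\label{lem:reg}
If $\C$ is convex, then $0\preceq\nabla^2U\preceq I/s$, and $\|\nabla^3U[u,u,\cdot]\|\le2s^{-3/2}$ for unit $u$. Also, $s\|\nabla U\|^2\le2U$ and $\dist(h,\C)^2\le2sU(h,s)$.
\end{lemma}
\begin{proof}
Let $Y$ be $h+\sqrt s\,g$ conditioned on $\C$, and let $\bar Y=Y-\E Y$. Differentiating \eqref{eq:U} gives $\nabla^2U=I/s-\E[\bar Y\bar Y^\top]/s^2$ and $\nabla^3U=-\E[\bar Y^{\otimes3}]/s^3$. The Brascamp--Lieb inequality \cite{bl} states that $\operatorname{Var}f(Y)\le s\,\E\|\nabla f(Y)\|^2$. Thus $\operatorname{Var}\langle u,\bar Y\rangle\le s$ and $\operatorname{Var}(\langle u,\bar Y\rangle^2)\le4s^2$. With Cauchy--Schwarz, these give the first two claims. The third holds because $U\ge0$ and $\nabla U$ is $(1/s)$-Lipschitz. The last is the Gaussian tail bound for a half-space that contains $\C$ and lies at distance $\dist(h,\C)$ from $h$.
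\end{proof}

\begin{proposition}[Chunk-Wise Performance]\label{prop:chunk}
For convex $\C$ in state-only mode, there is a random $Z\ge0$ with $\E Z\le c\Lambda^2\sqrt P$ such that, for all $k$,
\begin{equation}\label{eq:chunkwise}
U(h_k,s_k)\le D-\frac12\sum_{j\le k,\ j\text{ active}}\xi_j^2+Z .
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:step}, the states lie on the path $dh(t)=\lambda u\,dt+\Pi\,dW_t$, where $\lambda,u,\Pi$ belong to the current step. Put $s=1-t$. Let $v_t$ and $H_t$ be the gradient and Hessian of $U$ at $(h(t),s)$, and let $e_t=v_t+\lambda u$. By It\^o's formula and \eqref{eq:heat},
\begin{align}
dU&=\tfrac12\left(\|e\|^2-\lambda^2-u^\top Hu\right)dt+dM,\label{eq:dU}\\
dv&=J\,dt+H\Pi\,dW,\label{eq:dv}
\end{align}
where $dM=\langle v,\Pi\,dW\rangle$ and $J=He-\frac12\nabla^3U[u,u,\cdot]$. Lemma \ref{lem:reg} gives $u^\top Hu\ge0$ and $s\|J\|\le\|e\|+s^{-1/2}$.

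Integrals below are over $[0,\tau_P]$. Their expectations are finite, since $s$ is bounded below and $\nabla U$ is Lipschitz. Let $Q=\E\int\|e\|^2dt$ and $R=D+Q+\Lambda$. From \eqref{eq:dU},
\begin{equation}\label{eq:ES}
\E S+2\E U(h_P,s_P)\le2D+Q .
\end{equation}
Since $\|v\|\le\|e\|+\lambda$, this and \eqref{eq:clock} give
\begin{equation}\label{eq:vJ}
\E\!\int\|v\|^2dt\le cR,\qquad\E\!\int s^2\|J\|^2dt\le cR .
\end{equation}
Next, apply It\^o's formula to $s\|v\|^2$, and use $s\|v\|^2\le2U$ at time $\tau_P$. This bounds the Hessian without any dependence on the dimension:
\begin{multline}\label{eq:hess}
\E\!\int s\|H\Pi\|_F^2\,dt\le2\E U(h_P,s_P)\\
+\E\!\int\left(\|v\|^2+2s\|v\|\|J\|\right)dt\le cR .
\end{multline}

During step $k$, we have $\|e_t\|\le\sqrt{A/s}+\|v_t-v_{\tau_{k-1}}\|$. By \eqref{eq:dv},
\begin{equation*}
\E_k\|v_t-v_{\tau_{k-1}}\|^2\le2\E_k\!\int_{\tau_{k-1}}^{\tau_k}\!\left(\|H\Pi\|_F^2+t_k\|J\|^2\right)dt'.
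\end{equation*}
Integrate over the step, where $t_k\le2\kappa s$, and sum over $k$. By \eqref{eq:vJ} and \eqref{eq:hess}, we get $Q\le6A\Lambda+c\kappa R$. As $c\kappa\le1/2$ and $\kappa D\le\sqrt P$, it follows that $Q\le c\Lambda^2\sqrt P$.

Finally, let $Z=\frac12\int\|e\|^2dt+\sup_t|M_t|$. Doob's inequality and \eqref{eq:vJ} give $\E Z\le Q/2+c\sqrt R\le c\Lambda^2\sqrt P$. Integrating \eqref{eq:dU} gives \eqref{eq:chunkwise}, because $\lambda_j^2t_j=\xi_j^2$ on active steps.
\end{proof}

Each $\xi_j^2$ has mean one, so the local objective falls by about one half per parameter. Since it starts at $D$ and is nonnegative, the algorithm must finish after about $2D$ parameters.

\begin{theorem}[Convex Targets]\label{thm:convex}
Let $\C$ be convex and
\begin{equation*}
P\ge2D(\C)+c\Lambda^2\sqrt P/\delta .
\end{equation*}
Then state-only mode has $\|\theta\|\le B$ and $\Pr[h_K\in\C^\rho]\ge1-\delta$.
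\end{theorem}
\begin{proof}
By \eqref{eq:chunkwise} and $U\ge0$, we have $S\le2D+2Z$. Markov's inequality gives condition (i) of Lemma \ref{lem:clock}. By Lemma \ref{lem:reg}, $\E[\dist(h_P,\C)^2/s_P]\le2D+2\E Z\le cP$, which gives (ii).
\end{proof}

\subsection{Theoretical Analysis: Arbitrary Targets}\label{subsec:general}
Lemma \ref{lem:reg} fails without convexity. Tracking mode avoids it by following a reference process that is certain to end in $\C$.

We use the standard properties of this process \cite{follmer,lehec}. The solution of \eqref{eq:sde} is a Brownian motion conditioned on $X_1\in\C$. It is a strong solution, since the drift is locally Lipschitz for $t<1$. The drift $b_t=-\nabla U(X_t,1-t)$ is a square-integrable martingale on $[0,1)$, and $\E\int_0^1\|b_t\|^2dt=2D$. By It\^o's formula, \eqref{eq:heat}, and $U\ge0$,
\begin{equation}\label{eq:energy}
\int_0^{\tau_P}\|b_t\|^2dt\le2D-2\int_0^{\tau_P}\langle b_t,dW_t\rangle .
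\end{equation}

\begin{theorem}[Arbitrary Targets]\label{thm:general}
Let $\C$ be any Borel set and
\begin{equation*}
P\ge2D(\C)+c\Lambda P^{3/4}/\sqrt\delta .
\end{equation*}
Then tracking mode has $\|\theta\|\le B$ and $\Pr[h_K\in\C^\rho]\ge1-\delta$.
\end{theorem}
\begin{proof}
Suppose $\E_kM_k=M_{k-1}$ for square-integrable vectors $M_k$. Since $s_k$ is known under $\E_k$, telescoping $s_k\|M_k\|^2$ gives
\begin{multline}\label{eq:abel}
\E\Big[\sum_kt_k\|M_{k-1}\|^2+s_P\|M_P\|^2\Big]\\
=\|M_0\|^2+\sum_k\E\left[s_k\|M_k-M_{k-1}\|^2\right].
\end{multline}
For $M_k=b_{\tau_k}$, the left side is at most $\E\int_0^1\|b_t\|^2dt$ by Jensen's inequality. With $\Delta_k=b_{\tau_k}-b_{\tau_{k-1}}$, we obtain
\begin{equation}\label{eq:db}
\sum_k\E\left[s_k\|\Delta_k\|^2\right]\le2D .
\end{equation}

\emph{Tracking error.} Let $r_k=x_k-h_k$ and $\phi_k=\lambda_ku_k-d_k$, so that $\|\phi_k\|\le\sqrt{A/s_{k-1}}$. Subtracting \eqref{eq:step} from \eqref{eq:sde} and using \eqref{eq:dir} gives
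\begin{align}
\frac{r_k}{s_k}&=\frac{r_{k-1}}{s_{k-1}}+\frac{\eta_k-t_k\phi_k}{s_k},\\
\eta_k&=\int_{\tau_{k-1}}^{\tau_k}(b_t-b_{\tau_{k-1}})\,dt+u_ku_k^\top(W_{\tau_k}-W_{\tau_{k-1}}).\notag
\end{align}
Here $\E_k\eta_k=0$ and $\E_k\|\eta_k\|^2\le2t_k^2\E_k\|\Delta_k\|^2+2t_k$. From now on, let $M_k=\sum_{j\le k}\eta_j/s_j$. By \eqref{eq:abel}, \eqref{eq:db}, and \eqref{eq:clock},
\begin{equation}\label{eq:M}
\E\Big[\sum_kt_k\|M_{k-1}\|^2+s_P\|M_P\|^2\Big]\le16\kappa^2D+12\Lambda\le c\Lambda .
\end{equation}
The remaining part of the tracking error satisfies
\begin{equation}\label{eq:floor}
\Big\|\frac{r_k}{s_k}-M_k\Big\|\le2\sqrt A\sum_{j\le k}t_js_{j-1}^{-3/2}\le4\sqrt{A/s_k}.
\end{equation}

\emph{Condition (i).} By \eqref{eq:dir} and \eqref{eq:floor}, for $t$ in step $k$,
\begin{equation*}
\lambda_k\le\|b_t\|+\|b_t-b_{\tau_{k-1}}\|+\|M_{k-1}\|+5\sqrt{A/(1-t)} .
\end{equation*}
Take norms in $L^2([0,\tau_P])$. The left side has norm $\sqrt S$. The last three terms have expected squared norms at most $4\kappa D$, $c\Lambda$, and $75A\Lambda$, by \eqref{eq:db}, \eqref{eq:M}, and \eqref{eq:clock}. The first term is bounded by \eqref{eq:energy}, whose stochastic integral has expected absolute value at most $\sqrt{2D}$. Therefore
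\begin{equation*}
\sqrt S\le\sqrt{2D}+Z,\qquad\E Z^2\le c\Lambda^2\sqrt P,
\end{equation*}
for some $Z\ge0$. With probability at least $1-\delta/3$, we have $Z\le c\Lambda P^{1/4}/\sqrt\delta\le\sqrt P$, and then $S\le2D+3Z\sqrt P$. This gives (i) when the constant in the hypothesis is large.

\emph{Condition (ii).} Since $X_1\in\C$, we have $\dist(h_P,\C)\le\|X_1-X_{\tau_P}\|+\|r_P\|$. By \eqref{eq:sde} and Cauchy--Schwarz, $\E[\|X_1-X_{\tau_P}\|^2/s_P]\le2n+4D$. By \eqref{eq:M} and \eqref{eq:floor}, $\E[\|r_P\|^2/s_P]\le c\Lambda+32A$. The total is at most $c(n+P)\le(nP)^2$, so Lemma \ref{lem:clock} applies.
\end{proof}

For a general set, $U$ may be expensive to evaluate. The role of Theorem \ref{thm:general} is to show that the converse below is tight for every target.

\section{The Limit of Decoupled Training}\label{sec:converse}
Counting alone gives a weak converse, because one real parameter can hold many bits. We show that almost all of these bits are useless. The effect of a chunk splits into Gaussian noise, a drift of squared length about $m_k$, and a remainder that depends on the fine choice of $\theta_k$. The remainders have conditional mean zero and can be spread over later steps at little cost in entropy.

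We first reduce to finitely many parameter values. Let $\omega=\rho\sqrt\delta/(6P\sqrt n)$, and note that $B/\omega\le2e^\Lambda$.

\begin{lemma}[Rounding]\label{lem:round}
Suppose an algorithm has $\Pr[h_K\in\C,\|\theta\|\le B]\ge\delta$. Then some deterministic algorithm, with all entries of $\theta$ in $\omega\mathbb Z\cap[-B,B]$, has $\Pr[h_K\in\C^{\rho/2},\|\theta\|\le B-\omega]\ge\delta/2$. It is decoupled if the original algorithm is.
\end{lemma}
\begin{proof}
Fix a seed with success probability at least $\delta$. Multiply each entry by $1-\omega/B$, round it toward zero to $\omega\mathbb Z$, and replace it by zero if it lies outside $[-B,B]$. These operations are entry-wise, so they preserve decoupling. If $\|\theta\|\le B$, the result has norm at most $B-\omega$ and is within $2\omega\sqrt P$ of $\theta$. Except with probability $\delta/2$, we have $\|G\|_F^2\le2nP/\delta$, and then $h_K$ moves by at most $\rho/2$.
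\end{proof}

\begin{theorem}[Converse]\label{thm:converse}
Let $\C$ be any Borel set. If a decoupled algorithm has $\Pr[h_K\in\C,\|\theta\|\le B]\ge\delta$, then
\begin{equation}\label{eq:converse}
\sqrt{2D(\C^\rho)}\le\sqrt P+c\Lambda\sqrt m .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: Conditioning on success.} Apply Lemma \ref{lem:round}. Each $\theta_k$ now takes at most $e^{cm\Lambda}$ values, and $\|\theta\|^2\in\omega^2\mathbb Z$. Hence, for some $\tau\le(B-\omega)^2$, the event
\begin{equation*}
\mathcal E=\{h_K\in\C^{\rho/2},\ \|\theta\|^2=\tau\}
\end{equation*}
has probability $q\ge e^{-c\Lambda}$. All expectations over the algorithm are now taken under $\Q=\Pr[\,\cdot\mid\mathcal E]$.

Let $\sigma^2=\tau+\omega^2\le B^2$, $t_k=\|\theta_k\|^2$, and $s_k=\sigma^2-\sum_{j\le k}t_j$, so that $s_K=\omega^2$. Let $z_k=G_k\theta_k/\|\theta_k\|$, or the first column of $G_k$ if $\theta_k=0$. Then $h_k-h_{k-1}=\sqrt{t_k}\,z_k$.

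Append a step $K+1$ with $t_{K+1}=\omega^2$ and $s_{K+1}=0$. Its vector $z_{K+1}$ is an independent standard Gaussian conditioned to have norm at most $\sqrt{2n}$. Then $\Ent(z_{K+1})\le\ln2$ and $h_{K+1}\in\C^\rho$ almost surely.

Call step $k$ \emph{short} if $t_k\le s_{k-1}/2$, and let $\chi_k$ be the indicator of this. A short step has $t_k/s_k\le2\ln(s_{k-1}/s_k)$. Every other step at least halves $s_k$. Since $\ln(\sigma^2/\omega^2)\le c\Lambda$,
\begin{equation}\label{eq:short}
\sum_{k\le K}\frac{\chi_kt_k}{s_k}\le c\Lambda,\qquad\sum_{k\le K+1}(1-\chi_k)\le c\Lambda .
\end{equation}

\emph{Step 2: Coupling each step to a Gaussian.} Let $\F_k$ be generated by $G_1,\dots,G_k$. Under $\Q$, given $\F_{k-1}$ and $\theta_k$, the density of $G_k$ relative to the Gaussian law is at most $e^{I_k}$, where
\begin{equation*}
e^{-I_k}=\Pr[\mathcal E\mid\F_{k-1}]\;\Q[\theta_k\mid\F_{k-1}] .
\end{equation*}
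The last factor is the conditional probability of the realized value. Summing over the values of $\theta_k$ gives $\E e^{I_k}\le e^{cm\Lambda}/q$. Put $I_{K+1}=\ln2$. By Jensen's inequality,
\begin{equation}\label{eq:maxI}
\E\max_kI_k\le\ln\sum_k\E e^{I_k}\le cm\Lambda .
\end{equation}

Given $\F_{k-1}$ and $\theta_k$, we have $\Ent(z_k)\le I_k$ by data processing. By Lemma \ref{lem:ent}(a), there is a conditionally standard Gaussian $\tilde g_k$ whose conditional mean squared distance from $z_k$ is at most $2I_k$. The coupling can be chosen measurably \cite[Cor.~5.22]{villani}. We generate $\tilde g_k$ from $G_1,\dots,G_k$ and fresh randomness, and add it to $\F_k$. This does not change the conditional laws of later matrices.

\emph{Step 3: The drift.} For $k\le K$, let $u_k$ be a unit vector, determined by $G_1,\dots,G_{k-1}$, whose span contains $\E[\chi_k\sqrt{t_k}\,z_k\mid\F_{k-1}]$. Define
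\begin{align*}
\mu_k&=\chi_k\,u_ku_k^\top\E[z_k\mid\F_{k-1},\theta_k],\\
e_k&=\chi_k(z_k-\tilde g_k)-\mu_k,
\end{align*}
and $\mu_{K+1}=e_{K+1}=0$. The choice of $u_k$ gives
\begin{equation}\label{eq:mean0}
\E[\sqrt{t_k}\,e_k\mid\F_{k-1}]=0 .
\end{equation}
The vector $\mu_k$ is an orthogonal projection of the conditional mean of $\chi_k(z_k-\tilde g_k)$. Subtracting it cannot increase the second moment, so
\begin{equation}\label{eq:var}
\E[\|e_k\|^2\mid\F_{k-1},\theta_k]\le2\chi_kI_k .
\end{equation}

By Jensen's inequality, $\E\|\mu_k\|^2\le\E\langle u_k,z_k\rangle^2\le\E\|G_k^\top u_k\|^2$. Before conditioning on $\mathcal E$, the vector $(G_k^\top u_k)_{k\le K}$ is standard Gaussian in $\R^P$, because $u_k$ depends only on earlier matrices. Under $\Q$, its relative entropy is at most $\ln(1/q)$. Lemma \ref{lem:ent}(a) therefore gives
\begin{equation}\label{eq:drift}
\Big(\sum_k\E\|\mu_k\|^2\Big)^{1/2}\le\sqrt P+\sqrt{2\ln(1/q)} .
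\end{equation}

\emph{Step 4: Spreading the remainders.} Let $r_0=0$, and for $k\le K+1$ put
\begin{equation*}
r_k=\frac{s_k}{s_{k-1}}r_{k-1}+\sqrt{t_k}\,e_k,\qquad a_k=\frac{\sqrt{t_k}}{s_{k-1}}r_{k-1}.
\end{equation*}
Then $r_{K+1}=0$ and $\|a_{K+1}\|^2=\|r_K\|^2/s_K$. For $k\le K$,
\begin{multline*}
\frac{\|r_k\|^2}{s_k}=\frac{\|r_{k-1}\|^2}{s_{k-1}}-\|a_k\|^2\\
+\frac{2\langle r_{k-1},\sqrt{t_k}\,e_k\rangle}{s_{k-1}}+\frac{t_k\|e_k\|^2}{s_k}.
\end{multline*}
The inner product has mean zero by \eqref{eq:mean0}. Summing and using \eqref{eq:var}, \eqref{eq:short}, and \eqref{eq:maxI},
\begin{equation}\label{eq:spread}
\sum_{k\le K+1}\E\|a_k\|^2=\sum_{k\le K}\E\frac{t_k\|e_k\|^2}{s_k}\le cm\Lambda^2 .
\end{equation}

\emph{Step 5: Comparison with a Gaussian walk.} The sequence $y_k=h_k-r_k$ starts at zero and ends at $h_{K+1}\in\C^\rho$. Its increments are $\sqrt{t_k}\,w_k$, where $w_k=\tilde g_k+\mu_k+a_k$ on short steps and $w_k=z_k+a_k$ otherwise. Given $\F_{k-1}$ and $\theta_k$ (only $\F_K$ when $k=K+1$), the shifts $\mu_k$ and $a_k$ are fixed. By Lemma \ref{lem:ent}(b), the conditional value of $\Ent(w_k)$ is at most $\Gamma_k^2/2$, where
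\begin{equation*}
\Gamma_k=\|\mu_k\|+\|a_k\|+(1-\chi_k)\sqrt{2I_k}.
\end{equation*}
For bounded $f$, let $F(y,s)=\ln\E_ge^{f(y+\sqrt s\,g)}$. Lemma \ref{lem:ent}(c) and $s_{k-1}=s_k+t_k$ give
\begin{equation*}
\E F(y_k,s_k)\le\E F(y_{k-1},s_{k-1})+\tfrac12\E\Gamma_k^2 .
\end{equation*}
Sum over $k$. Take $f=0$ on $\C^\rho$ and $f=-T$ elsewhere, and let $T\to\infty$. This yields $2D_\sigma(\C^\rho)\le\sum_k\E\Gamma_k^2$. By \eqref{eq:short} and \eqref{eq:maxI}, $\sum_k\E[(1-\chi_k)I_k]\le cm\Lambda^2$. Minkowski's inequality, with \eqref{eq:drift} and \eqref{eq:spread}, now gives \eqref{eq:converse}.
\end{proof}

For $K$ equal chunks, the right side of \eqref{eq:converse} is $\sqrt P(1+c\Lambda/\sqrt K)$. The converse thus matches Theorems \ref{thm:convex} and \ref{thm:general} once $K\gg\Lambda^2$.

We can now answer the Main Question. Define
\begin{equation}
L^*(R)=\inf\{\ell:D(\{L\le\ell\})\le R\}.
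\end{equation}
This is the $e^{-R}$-quantile of the loss of a random update at the best scale, that is, the level reached by the best of about $e^R$ independent guesses.

\begin{corollary}[Optimal Decoupled Loss]\label{cor:loss}
Let $L$ be $\beta$-Lipschitz with $\beta>0$. Suppose $\epsilon=c\Lambda(\sqrt{m/P}+\delta^{-1/2}P^{-1/4})<1$. Among decoupled algorithms with $\|\theta\|\le B$, one satisfies
\begin{equation*}
L(h_K)\le L^*\big((1-\epsilon)P/2\big)+2\beta\rho
\end{equation*}
with probability at least $1-\delta$, and each satisfies
\begin{equation*}
L(h_K)\ge L^*\big((1+\epsilon)P/2\big)-2\beta\rho
\end{equation*}
with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Let $\ell_\pm=L^*((1\pm\epsilon)P/2)$. For the first claim, apply Theorem \ref{thm:general} to $\{L\le\ell_-+\beta\rho\}$. If the second claim failed, Theorem \ref{thm:converse} applied to $\{L\le\ell_+-2\beta\rho\}$ would give $D(\{L\le\ell_+-\beta\rho\})\le(1+\epsilon)P/2$. This contradicts the definition of $\ell_+$.
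\end{proof}

\section{Comparison with Backpropagation}\label{sec:bp}
We compare with the best joint algorithm, which is at least as good as BP.

\subsection{General Objectives}

\begin{corollary}[Logarithmic Price]\label{cor:log}
Suppose a joint algorithm with $P$ parameters has $\Pr[h_K\in\C,\|\theta\|\le B]\ge\delta$. Then a decoupled algorithm with $c(P\Lambda+\Lambda^4/\delta^2)$ parameters, under any chunk division, has $\|\theta\|\le B$ and ends in $\C^{2\rho}$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
After Lemma \ref{lem:round}, $\theta$ takes at most $e^{cP\Lambda}$ values. So some fixed $\theta$ with $\|\theta\|\le B$ has $\Pr[G\theta\in\C^{\rho/2}]\ge e^{-cP\Lambda}$. Since $G\theta$ has the law of $\|\theta\|g$, we get $D(\C^\rho)\le cP\Lambda$. (If $\theta=0$, let $\sigma\to0$.) Apply Theorem \ref{thm:general} to $\C^\rho$. The larger number of parameters changes $\Lambda$ by at most a constant factor.
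\end{proof}

The logarithm cannot be removed. Consider regression to a unit vector $a$, with $B=1$, $\rho=1/n$, and fixed $\delta$. With $P=2n$, the $n$ singular values of $G$ exceed one with probability tending to one, so joint training reaches $a$ exactly. On the other hand, $\{a\}^{2\rho}$ lies in a circular cone of Gaussian measure at most $(2\rho)^{n-1}$. By Theorem \ref{thm:converse}, a decoupled algorithm with $m=o(n/\ln n)$ needs $(2-o(1))n\ln n$ parameters to come within $\rho$ of $a$.

\subsection{Next-Token Labels}
Consider $N$ tokens with labels $y_i$ from a vocabulary of size $V$. Let the logits be $z=\Phi h\in\R^{N\times V}$, where $\Phi$ is linear with operator norm at most one. The kernel $\Phi\Phi^\top$ describes how the tokens are correlated. Define the convex sets
\begin{equation*}
\C_a=\{h:z_{i,y_i}\ge z_{i,v}+a\ \text{ for all }i\text{ and }v\ne y_i\}.
\end{equation*}
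An algorithm \emph{fits the data} if $h_K\in\C_1$ and $\|\theta\|\le B$. Let $D_0=-\ln\Pr[g\in\C_0]$. This is the negative log marginal likelihood of the labels under the Gaussian process with this kernel.

\begin{proposition}[Threshold for Any Kernel]\label{prop:kernel}
Let $\rho=1/2$, and suppose $\C_1$ contains a vector $e$ with $\|e\|\le B$. If $P\ge2D_0+c\Lambda^2\sqrt P/\delta$, then state-only mode with target $\C_2$ fits the data with probability at least $1-\delta$. If $\sqrt P<\sqrt{2D_0}-c\Lambda\sqrt m$, then every decoupled algorithm fits them with probability less than $\delta$.
\end{proposition}
\begin{proof}
Moving $h$ by $1/2$ changes each logit difference by less than one, so $\C_a^\rho\subseteq\C_{a-1}$. Since $\C_0$ is a cone, $D_\sigma(\C_0)=D_0$ for all $\sigma$. Hence $D(\C_1^\rho)\ge D_0$, and Theorem \ref{thm:converse} gives the second claim.

For the first, let $w$ be $g$ conditioned on $\C_0$. Then $\Ent(w)=D_0$ and $Bw+2e\in\C_2$. By Lemma \ref{lem:ent}(b) and (c), $\sqrt{2D_B(\C_2)}\le\sqrt{2\Ent(w+2e/B)}\le\sqrt{2D_0}+2$. Now apply Theorem \ref{thm:convex}.
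\end{proof}

\begin{remark}
For uncorrelated tokens ($\Phi=I$), the local objective is a sum over tokens:
\begin{equation*}
U(z,s)=-\sum_{i}\ln\E_{\zeta}\prod_{v\ne y_i}\Psi\Big(\zeta+\frac{z_{i,y_i}-z_{i,v}-2}{\sqrt s}\Big).
\end{equation*}
Here $\zeta$ is a standard Gaussian scalar and $\Psi$ is its distribution function. This is the cross-entropy of a probit readout with a margin. The softmax readout of \cite{zerolock} corresponds to Gumbel noise of fixed scale. The rule above uses Gaussian noise and lowers its variance by $\|\theta_k\|^2$ at each chunk.
\end{remark}

In the uncorrelated case, both thresholds are explicit. For independent standard Gaussians $\zeta_1,\dots,\zeta_V$, let
\begin{equation}\label{eq:DV}
\Delta_V=\E\min_{t\in\R}\Big[(t-\zeta_1)^2+\sum_{v=2}^V(\zeta_v-t)_+^2\Big].
\end{equation}

\begin{theorem}[Exact Price of Decoupling]\label{thm:price}
Let $\Phi=I$, $B=N$, and $2\le V=o(N)$. Fix $\epsilon\in(0,1/5)$. The following hold with probability tending to one as $N\to\infty$.
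\begin{itemize}
\item[(a)] Joint training can fit the data if $P\ge(1+\epsilon)N\Delta_V$, and cannot if $P\le(1-\epsilon)N\Delta_V$.
\item[(b)] State-only mode fits the data under every chunk division if $P\ge(1+\epsilon)2N\ln V$. Any given decoupled algorithm with $m=o(N/\ln^2N)$ fails if $P\le(1-\epsilon)2N\ln V$.
\end{itemize}
The ratio $2\ln V/\Delta_V$ of the two thresholds equals $4\ln2$ for $V=2$ and tends to one as $V\to\infty$.
\end{theorem}
\begin{proof}
For the positive claims, set surplus parameters to zero, so that $P$ equals the stated bound rounded up. By symmetry, $D_0=N\ln V$. The one-hot array $e$ of the labels lies in $\C_1$ and has norm $\sqrt N$. So (b) is Proposition \ref{prop:kernel} with $\delta=N^{-1/4}$, for which $\Lambda=O(\ln N)$.

Part (a) follows from the kinematic formula \cite[Thm.~I]{almt}. For a closed convex cone $\mathcal K\subseteq\R^n$, let $\Delta(\mathcal K)=\E\dist(g,\mathcal K)^2$. The formula states that a uniformly random $P$-dimensional subspace meets $\mathcal K\setminus\{0\}$ with probability at most $\eta$ if $P\le\Delta(\mathcal K)-\sqrt{8n\ln(4/\eta)}$. The probability is at least $1-\eta$ if $P\ge\Delta(\mathcal K)+\sqrt{8n\ln(4/\eta)}$.

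Here $n=NV$ and $\Delta(\C_0)=N\Delta_V$. The cone of one token lies in a half-space, with equality for $V=2$. Hence $\Delta_V\ge1/2$ and $\Delta_2=1/2$. Since $\sqrt n=o(N)$, the negative claim follows.

For the positive claim, use the cone $\mathcal K$ of all $h$ whose logit differences $z_{i,y_i}-z_{i,v}$, $v\ne y_i$, are at least $\|h\|/N$. If $h\in\C_0$ and $N\ge4$, then $h+2\|h\|e/N\in\mathcal K$. Applying this to the projection of $g$ onto $\C_0$ gives $\sqrt{\Delta(\mathcal K)}\le\sqrt{N\Delta_V}+2\sqrt V$. So the range of $G$ contains some $h\in\mathcal K$ with $\|h\|=N$, and this $h$ lies in $\C_1$. Lemma \ref{lem:ent}(a) gives $\Delta_V\le2\ln V$, so $P\le0.9n$. The least singular value of $G$ then exceeds one with probability tending to one, and $\|\theta\|\le N$.

It remains to bound $\Delta_V$ from below. Fix $\gamma\in(0,1)$ and let $a=\gamma\sqrt{2\ln V}$. The number of $v\ge2$ with $\zeta_v\ge a+1$ is binomial with mean $V^{1-\gamma^2-o(1)}$. It therefore exceeds $a^2$ with probability tending to one. In that case, the bracket in \eqref{eq:DV} is at least $a^2$ for $t\le a$ and at least $(a-\zeta_1)_+^2$ for $t>a$. Thus $\Delta_V\ge(1-o(1))a^2$, and we let $\gamma\to1$.
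\end{proof}

For two classes, joint training stores two labels per parameter, which is Cover's capacity \cite{cover}. Fully decoupled training stores $1/(2\ln2)\approx0.72$, and no local objective can raise this number. The relative gap vanishes for large vocabularies, although slowly. For the $V=32000$ tokens of the TinyLlama model used in \cite{zerolock}, taking $t=3.35$ in \eqref{eq:DV} gives $\Delta_V\le14.8$, so the ratio is still at least $1.4$.

\section{Conclusion}\label{sec:conclusion}
For additive chunks with Gaussian directions, we determined the lowest loss that training without a backward pass can reach. With many small chunks, it is the loss of the best of about $e^{P/2}$ random updates, whatever the global objective. A Gaussian-smoothed local objective attains this limit. The resulting overhead relative to BP is at most logarithmic, and for uncorrelated next-token labels it is an explicit constant.

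Two cases remain open. Our algorithm works for every chunk division, but the converse is sharp only with more than about $\Lambda^2$ chunks, so the exact price for two or three chunks is not determined. The model also excludes frozen nonlinear layers between the chunks and trainable directions whose law varies with depth.

\begin{thebibliography}{99}
\bibitem{jaderberg} M.~Jaderberg \emph{et al.}, ``Decoupled neural interfaces using synthetic gradients,'' in \emph{Proc. ICML}, 2017.
\bibitem{nokland} A.~N{\o}kland and L.~H. Eidnes, ``Training neural networks with local error signals,'' in \emph{Proc. ICML}, 2019.
\bibitem{dgl} E.~Belilovsky, M.~Eickenberg, and E.~Oyallon, ``Decoupled greedy learning of CNNs,'' in \emph{Proc. ICML}, 2020.
\bibitem{solo} B.~Yin, S.~Wang, Y.~Pan, and G.~Li, ``SOLO: Pretraining billion-parameter language models with shared-output local learning,'' arXiv:2609.35440, 2026.
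\bibitem{zerolock} W.~Dai, X.~Li, Y.~Zhang, M.~Tang, and C.~Huang, ``ZeroLock: Concurrent memory-efficient LLM training via modular update decoupling,'' arXiv:2608.07974, 2026.
\bibitem{moon} J.~Moon, S.~A. Zaheer, J.~Lee, G.~Kim, and C.~Y. Park, ``Greedy local learning for language model pretraining: Gaps and objective design,'' arXiv:2610.04867, 2026.
\bibitem{cover} T.~M. Cover, ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,'' \emph{IEEE Trans. Electron. Comput.}, vol.~14, 1965.
\bibitem{gordon} Y.~Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis}. Springer, 1988.
\bibitem{almt} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol.~3, 2014.
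\bibitem{larsen} B.~W. Larsen, S.~Fort, N.~Becker, and S.~Ganguli, ``How many degrees of freedom do we need to train deep networks: A loss landscape perspective,'' in \emph{Proc. ICLR}, 2022.
\bibitem{baldi} P.~Baldi and P.~Sadowski, ``A theory of local learning, the learning channel, and the optimality of backpropagation,'' \emph{Neural Networks}, vol.~83, 2016.
\bibitem{wu} Z.~Wu, H.~Liu, and T.~Chen, ``The price of locality: Why Forward-Forward underperforms backpropagation?'' arXiv:2609.33240, 2026.
\bibitem{fjln} C.~Fiedler, J.~Jackson, D.~Lacker, and J.~Niles-Weed, ``The mean-field limit of online stochastic vector balancing,'' arXiv:2605.14149, 2026.
\bibitem{jolee} S.~Jo and T.~Lee, ``The exact online threshold for the asymmetric binary perceptron,'' arXiv:2609.02124, 2026.
\bibitem{follmer} H.~F\"ollmer, ``An entropy approach to the time reversal of diffusion processes,'' in \emph{Stochastic Differential Systems: Filtering and Control}. Springer, 1985.
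\bibitem{lehec} J.~Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~49, 2013.
\bibitem{mz} A.~Montanari and K.~Zhou, ``Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?'' arXiv:2406.02970, 2024.
\bibitem{li} C.~Li, H.~Farkhoor, R.~Liu, and J.~Yosinski, ``Measuring the intrinsic dimension of objective landscapes,'' in \emph{Proc. ICLR}, 2018.
\bibitem{aghajanyan} A.~Aghajanyan, S.~Gupta, and L.~Zettlemoyer, ``Intrinsic dimensionality explains the effectiveness of language model fine-tuning,'' in \emph{Proc. ACL}, 2021.
\bibitem{talagrand} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\bibitem{bl} H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, 1976.
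\bibitem{villani} C.~Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\end{document}
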